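# Exact Approachability with Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the error in approachability with discounting can be made exactly zero. We answer this for closed convex targets in finite games, both almost surely under public signals and in expectation under observed actions. For translates of a closed convex cone in $\mathbb R^N$, the answer is given by $N+1$ rounds of a Blackwell-type test that does not involve the discount factor, and $N$ rounds do not suffice in general. Exactness for a patient player is therefore decidable for rational games and semialgebraic convex targets with rational coefficients, although the error can be positive and exponentially small. The same test yields the exact set of perfect public equilibrium payoffs of patient players, boundary included, in every finite game with public monitoring and a common discount factor.

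*Journal of Economic Literature* Classification Numbers: C72; C73; C79

*Keywords:* Approachability; Repeated Games; Perfect Public Equilibrium.

## 1 Introduction

Carmona and Sabourian (2021) prove that a closed convex set is approachable in the sense of Blackwell (1956) if and only if a patient player can bring the discounted average of a vector signal close to it with high probability. At each fixed discount factor this leaves an error, and their applications are stated so as to absorb it. Their Folk Theorem reaches a payoff up to $\varepsilon$, and their punishment strategies require strict individual rationality.

With discounting, however, every infinite play has a payoff, and an early departure from the target can be repaid later. This suggests a question: for which convex sets is the error equal to zero once the player is patient enough?

Approachability is not sufficient. Even an error that vanishes faster than every power of $1-\delta$ need not ever reach zero (Theorem 3). Nevertheless, our main result (Theorem 1) gives a finite necessary and sufficient condition. We consider all translates of a closed convex cone in $\mathbb R^N$ and discard those that fail a version of Blackwell's condition. We then test the survivors again, on each face of the surviving set. After $N+1$ rounds, the survivors are precisely the translates that a patient player can hit without error. This number of rounds is sharp (Theorem 2). A general closed convex target reduces to a cone with one more coordinate.

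The proof follows the vector that player 1 still owes. If this vector lies on a face of the surviving set, each move either takes it to a face of larger dimension or keeps it on the same face. Moves of the first kind are handled by induction on the dimension. Against moves of the second kind, player 1 needs a restoring force along the face, and this is what the test checks.

The closest result on exact targets concerns one linear equation in expected payoffs. This is the subject of the zero-determinant strategies of Press and Dyson (2012). Dimou and McAvoy (2025) characterize the equations that can be enforced, which in our notation is the case $N=1$ with a singleton target. They also compute the least discount factor, which we do not. For vector losses and a fixed discount factor, Kamble, Loiseau, and Walrand (2016) approximate the achievable guarantees by set-valued dynamic programming.[^1]

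The test also applies to equilibria. The algorithms of Fudenberg and Levine (1994) and Fudenberg, Levine, and Takahashi (2007) give the limit of the set of perfect public equilibrium payoffs. This determines the attainable payoffs only up to the relative boundary of that limit, and the latter paper adds a sufficient condition for first-best outcomes to be attained. Section B gives a necessary and sufficient condition for every payoff, with no rank or dimension assumption. Section C determines when strictness can be dropped from the punishment theorem of Carmona and Sabourian.

Several of our tools are borrowed. Self-generation is due to Abreu, Pearce, and Stacchetti (1990). Passing from half-spaces to a ball goes back to Blackwell (1956) and Fudenberg and Levine (1994). Repeating a test on a smaller affine hull is the idea of Fudenberg, Levine, and Takahashi (2007), and is related to the facial reduction of Borwein and Wolkowicz (1981). Lemma 4 adapts an argument of Sorin (1986); see also Fudenberg and Maskin (1991). What is new is the test on all faces at once, in which moves may leave a face, and its termination at the exact set.

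[^1]: Exactness at a *given* discount factor is a different matter. With one player and one dimension it already includes the target discounted-sum problem, whose decidability Boker, Henzinger, and Otop (2015) leave open.

## 2 Exact approachability with discounting

The stage game is that of Carmona and Sabourian (2021). Players 1 and 2 have finite action sets $A_1$ and $A_2$, and $P=\Delta(A_1)$. Actions $(i,j)$ produce a signal in a finite set $X\subseteq\mathbb R^N$, equal to $x$ with probability $m_x(i,j)$. Write $u(i,j)$ for the mean signal and $u(p,j)=\sum_ip_iu(i,j)$. A strategy is *public* if it depends only on past signals. The norm is Euclidean.

**Definition 1 (Exactness)** *Let $\delta\in(0,1)$ and $S\subseteq\mathbb R^N$. The set $S$ is* almost surely $\delta$-exact *if player 1 has a public strategy such that, against every public strategy of player 2,*
$$(1-\delta)\sum_{t\ge1}\delta^{t-1}x_t\in S\quad\text{with probability one}.$$
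*It is* $\delta$-exact in mean *if, when both players observe past actions, player 1 has a strategy such that, against every strategy of player 2,*
$$\mathbb E\Big[(1-\delta)\sum_{t\ge1}\delta^{t-1}u(i_t,j_t)\Big]\in S.$$

The first notion removes the error from the infinite discounted average in Definition 2 of Carmona and Sabourian. The second is the one relevant to their punishment strategies.

We treat both through a deterministic game. A *menu* is a nonempty bounded set $\mathcal A$ of lists $a=(a^1,\dots,a^M)\in(\mathbb R^N)^M$. In each period player 1 chooses $a\in\mathcal A$, player 2 then chooses an index $l$, and the payoff is $a^l$. A strategy $\sigma$ of player 1 maps finite sequences of indices into $\mathcal A$. It *guarantees $S$ at $\delta$* if the discounted average payoff lies in $S$ for every infinite sequence of indices.

Let $X_i=\{x:m_x(i,j)>0\text{ for some }j\}$. Let $\mathcal A_s$ contain one list for each $i\in A_1$, enumerating $X_i$ with repetitions allowed. Let $\mathcal A_e=\{(u(p,j))_{j\in A_2}:p\in P\}$.

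**Lemma 1** *A closed convex set is almost surely $\delta$-exact if and only if it can be guaranteed at $\delta$ with the menu $\mathcal A_s$. It is $\delta$-exact in mean if and only if it can be guaranteed at $\delta$ with the menu $\mathcal A_e$.*

Fix a menu $\mathcal A$ and a closed convex cone $K\subseteq\mathbb R^N$. The choice $K=\{0\}$ gives singleton targets, and an orthant gives systems of inequalities. Put
$$W_\delta=\{z\in\mathbb R^N: z+K\text{ can be guaranteed at }\delta\},$$
$$\mathcal B=\{(a^1-\xi^1,\dots,a^M-\xi^M):a\in\mathcal A,\ \xi^1,\dots,\xi^M\in K\}.$$
Throughout, $\kappa=(1-\delta)/\delta$. If player 1 owes $y$ and delivers $b^l$ today, then from tomorrow he owes
$$\frac{y-(1-\delta)b^l}{\delta}=y+\kappa(y-b^l).$$

**Definition 2 (Stable polytope)** *A point $y$ is* $\delta$-decomposable on $Y$ *if there is $b\in\mathcal B$ with $y+\kappa(y-b^l)\in Y$ for all $l$. A polytope $Y$ is* stable *if there is $\delta^*<1$ such that each of its points is $\delta$-decomposable on $Y$ for every $\delta\in[\delta^*,1)$.*

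We now describe the test. Let $D\subseteq\mathbb R^N$ be convex, not necessarily closed. For $w\in D$ and $\pi\in\mathbb R^N$, define
$$C(D,w)=\{t(y-w):y\in D,\ t\ge0\},\qquad L(D,w)=C(D,w)\cap(-C(D,w)),$$
$$F(D,w)=D\cap(w+L(D,w)),$$
$$H(D,w,\pi)=\{d\in C(D,w): d\notin L(D,w)\text{ or }\pi\cdot d\le0\}.$$
The set $F(D,w)$ is the smallest face of $D$ that contains $w$. A direction in $H(D,w,\pi)$ either leaves this face and enters $D$, or stays along the face without increasing $\pi$.

**Definition 3 (Facial test)** *Let $\Phi(D)$ be the set of $z\in D$ with the following property. For every $w\in D$ with $z\in F(D,w)$ and every $\pi\in\mathbb R^N$, there is $b\in\mathcal B$ such that*
$$z-b^l\in H(D,w,\pi)\quad\text{for all }l.$$
*Let $D_0=\mathbb R^N$ and $D_{k+1}=\Phi(D_k)$.*

Each $D_k$ is convex, by Lemma 3 in the Appendix. For the menu $\mathcal A_e$, we have $z\in D_1$ if and only if
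$$\pi\cdot z\le\max_{p\in P}\min_{j\in A_2}\pi\cdot u(p,j)\quad\text{for every }\pi\text{ that is nonnegative on }K.$$
In this case the first round is Blackwell's condition for $z+K$ to be approachable.

**Theorem 1** *Let $\mathcal A$ be a menu, $K\subseteq\mathbb R^N$ a closed convex cone and $z\in\mathbb R^N$. The following are equivalent:*

1. *$z\in W_\delta$ for some $\delta\in(0,1)$.*
2. *$z\in W_\delta$ for all $\delta$ sufficiently close to 1.*
3. *$z$ belongs to a stable polytope.*
4. *$z\in D_{N+1}$.*

For a general nonempty closed convex $S\subseteq\mathbb R^N$, append to each payoff a coordinate equal to 1, and let $K$ be the closure of $\{t(y,1):y\in S,\ t\ge0\}$. Call this the *lifted problem*.

**Corollary 1** *Let $S\subseteq\mathbb R^N$ be nonempty, closed and convex. For either notion in Definition 1, the following are equivalent: $S$ is $\delta$-exact for some $\delta$; $S$ is $\delta$-exact for all $\delta$ close to 1; and $0\in D_{N+2}$ in the lifted problem. This property is decidable when the game has rational data and $S$ is semialgebraic with rational coefficients.*

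The next result shows that no round can be spared in Theorem 1.

**Theorem 2** *For every $N$, there is a game with signals in $\mathbb R^N$ and two actions for player 2 such that, for $K=\{0\}$ and either of the menus $\mathcal A_s$ and $\mathcal A_e$, we have $D_N=\{0\}$ and $D_{N+1}=\emptyset$.*

Since exactness is governed by a semialgebraic condition, one might expect a nonzero error to be at least some power of $1-\delta$. This fails in the following game, whose entries are $u(i,j)$.

| | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $i=0$ | $(0,0,-1)$ | $(0,1,1)$ | $(1,0,1)$ |
| $i=1$ | $(1,0,1)$ | $(-1,1,1)$ | $(1,0,1)$ |
| $i=2$ | $(0,1,1)$ | $(0,1,1)$ | $(1,-1,1)$ |

**Theorem 3** *In this game, let $e(\delta)$ be the infimum of the $\varepsilon\ge0$ for which $[-\varepsilon,\infty)^3$ is $\delta$-exact in mean. Then $e(\delta)>0$ for every $\delta\in(0,1)$, and*
$$\lim_{\delta\to1}(1-\delta)\ln e(\delta)=-(\ln2)^2.$$

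In particular, $D_{N+1}$ need not be closed.

## A Appendix

### A.1 Lemmas

We first prove Lemma 1 and then give three facts about convex sets and decomposability.

**Proof of Lemma 1.** Suppose that $\sigma$ guarantees $S$ with $\mathcal A_s$. Player 1 plays a pure action $i$ whose list is the one prescribed by $\sigma$. The signal lies in $X_i$ almost surely, and he reads it as the first index at which it appears in that list. This public strategy makes $S$ almost surely $\delta$-exact.

Conversely, let $f$ make $S$ almost surely $\delta$-exact. Let $\sigma$ choose, after each history, the list of some action in the support of $f$. If player 2 mixes uniformly, every finite signal sequence generated by $\sigma$ has positive probability under $f$. Suppose that an infinite sequence generated by $\sigma$ had its payoff outside $S$. Since $S$ is closed, so would all sequences that share a sufficiently long initial segment with it. These have positive probability, a contradiction.

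Suppose next that $\sigma$ guarantees $S$ with $\mathcal A_e$. Player 1 plays the corresponding mixed action $p_t$, which depends only on $j_1,\dots,j_{t-1}$. Current actions are independent given the past, so $\mathbb E[u(i_t,j_t)]=\mathbb E[u(p_t,j_t)]$. The expected payoff is thus the mean of a bounded random vector with values in $S$, and it lies in $S$.

Conversely, let $f$ make $S$ $\delta$-exact in mean. After $j_1,\dots,j_{t-1}$, let $\sigma$ use the distribution of $i_t$ under $f$ when player 2 plays this fixed sequence. The payoff of $\sigma$ against any sequence equals the expected payoff of $f$ against it, and so lies in $S$. ∎

**Lemma 2** *Let $D$ be convex and $w\in D$, and write $C,L,F$ for $C(D,w),L(D,w),F(D,w)$.*

*(a) $C$ is a convex cone, $L$ is a subspace, $C+L=C$, and $D$ contains a neighborhood of $w$ relative to $w+L$.*

*(b) If $y\in F$, then $C(D,y)\subseteq C$. If, moreover, $y$ is a convex combination with positive weights of points of $D$, then these points lie in $F$.*

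*(c) If $d\in C\setminus L$, there are $\varepsilon\in(0,1]$ and $r>0$ such that each $y=w+\varepsilon d+v$, with $v\in L$ and $\|v\|\le r$, satisfies $y\in D$ and $\dim L(D,y)>\dim L$.*

**Proof.** The first three assertions in (a) follow from the convexity of $D$. For the last, $D$ contains short segments through $w$ along a basis of $L$, and hence their convex hull.

For (b), if $y'\in D$ then $y'-y=(y'-w)+(w-y)\in C+L=C$. Next, if $c,c'\in C$ and $c+c'\in L$, then $-c=c'-(c+c')\in C$, so $c\in L$. Apply this to the terms of $y-w=\sum_n\theta_n(y_n-w)$.

For (c), choose $\varepsilon\in(0,1]$ with $w+2\varepsilon d\in D$. Choose $r>0$ such that $w+2v\in D$ whenever $v\in L$ and $\|v\|\le2r$. For all such $v$, the midpoint $y=w+\varepsilon d+v$ of these two points lies in $D$. Hence $L\subseteq L(D,y)$ when $\|v\|\le r$. Since $y$ is that midpoint, $L(D,y)$ also contains $\varepsilon d-v$, which is not in $L$. ∎

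The next two lemmas hold for any nonempty $\mathcal B\subseteq(\mathbb R^N)^M$.

**Lemma 3** *If $D$ is convex, then so is $\Phi(D)$.*

**Proof.** Let $z$ lie strictly between $z_1,z_2\in\Phi(D)$. Take $w$ with $z\in F(D,w)$, and take any $\pi$. By Lemma 2(b), $z_1,z_2\in F(D,w)$. Relabel so that $\pi\cdot z_1\ge\pi\cdot z$, and let $b$ be given by Definition 3 for $(z_1,w,\pi)$. The vector $z-z_1$ lies in $L(D,w)$ and satisfies $\pi\cdot(z-z_1)\le0$. Adding it to $z_1-b^l$ therefore preserves membership in $H(D,w,\pi)$. ∎

**Lemma 4** *Let $V$ be finite and $Y=\mathrm{co}(V)$. Suppose that each $v\in V$ is $\delta_v$-decomposable on $Y$ for some $\delta_v\in(0,1)$. Then $Y$ is stable. In particular, the convex hull of finitely many stable polytopes is stable.*

**Proof.** Let $1-\delta\le\min_v(1-\delta_v)/|V|$ and $y\in Y$. Write $y$ as a convex combination of $V$, and pick $v$ with weight at least $1/|V|$. There are $b\in\mathcal B$ and $v^l\in Y$ with $v=(1-\delta_v)b^l+\delta_vv^l$ for all $l$. With $\theta=(1-\delta)/(1-\delta_v)\le1/|V|$,
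$$y-(1-\delta)b^l=y-\theta v+\theta\delta_vv^l.$$
The right side is a nonnegative combination of points of $Y$ with total weight $\delta$. Dividing by $\delta$ gives a point of $Y$. ∎

### A.2 Proof of Theorem 1

Clearly, condition 2 implies condition 1. Suppose that $z$ lies in a stable polytope $Y$ and that $\delta$ is close to 1. Repeated decomposition defines a strategy such that, along each play and for each $n$,
$$z=(1-\delta)\sum_{t\le n}\delta^{t-1}(x_t-\xi_t)+\delta^nz_n,\qquad \xi_t\in K,\ z_n\in Y,$$
where $x_t$ is the payoff in period $t$. Since $Y$ is bounded and $K$ is a closed convex cone, the discounted average lies in $z+K$. Thus condition 3 implies condition 2. Two implications remain.

#### A.2.1 Condition 1 implies condition 4

It suffices to show that $W_\delta\subseteq D$, with $D$ convex, implies $W_\delta\subseteq\Phi(D)$. Let $\sigma$ guarantee $z+K$ at $\delta$. For histories $h$, define
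$$z_\emptyset=z,\qquad z_{hl}=z_h+\kappa(z_h-\sigma(h)^l).$$
Since $K$ is a cone, the continuation of $\sigma$ after $h$ guarantees $z_h+K$. Hence $z_h\in D$ for all $h$.

Fix $w$ with $z\in F(D,w)$ and fix $\pi$. Write $C,L,F,H$ for the corresponding sets. By Lemma 2(a) and (b),
$$z_h\in F\quad\Longrightarrow\quad z-\sigma(h)^l=(z-z_h)+\frac{z_{hl}-z_h}{\kappa}\in C\ \text{ for all }l.\tag{1}$$

Suppose first that $\pi\cdot\xi<0$ for some $\xi\in K\cap L$. Put $b^l=\sigma(\emptyset)^l-t\xi$ with $t>0$ large. Then $b\in\mathcal B$, $z-b^l\in C$ by (1), and $\pi\cdot(z-b^l)\le0$. So $z-b^l\in H$ for all $l$.

Suppose now that $\pi$ is nonnegative on $K\cap L$, and assume that no $b\in\mathcal B$ meets the requirement of Definition 3. By (1), whenever $z_h\in F$ there is $l$ with
$$z-\sigma(h)^l\in C\setminus H=\{d\in L:\pi\cdot d>0\}.$$
For this $l$ we have $z_{hl}\in D\cap(w+L)=F$. Starting from the empty history, we obtain a play whose payoffs satisfy $x_t-z\in L$ and $\pi\cdot(x_t-z)<0$ for all $t$. Its discounted average $\gamma$ satisfies $\gamma-z\in L$ and $\pi\cdot(\gamma-z)<0$. But $\gamma-z\in K$, a contradiction.

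#### A.2.2 Condition 4 implies condition 3

We state this part separately because Section B uses it as well.

**Proposition 1** *For any nonempty $\mathcal B\subseteq(\mathbb R^N)^M$, each point of $D_{N+1}$ lies in a stable polytope.*

**Proof.** We prove the following by induction on $k=0,\dots,N+1$:

$(*_k)$ *Each $z\in D_k$ with $\dim L(D_k,z)\ge N+1-k$ lies in a stable polytope.*

Statement $(*_0)$ is vacuous, and $(*_{N+1})$ is the proposition. Assume $(*_k)$ with $k\le N$, and let $z\in D_{k+1}$ satisfy $\dim L(D_{k+1},z)\ge N-k$. Put $C=C(D_k,z)$ and $L=L(D_k,z)$. Since $D_{k+1}\subseteq D_k$, we have $L(D_{k+1},z)\subseteq L$. If $\dim L\ge N+1-k$, then $(*_k)$ applies. We may therefore assume that
$$L=L(D_{k+1},z)\quad\text{and}\quad\dim L=N-k.\tag{2}$$

**(I)** *There are $\eta>0$ and a nonempty finite $\mathcal B_0\subseteq\mathcal B$ with two properties. First, $z-b^l\in C$ for all $b\in\mathcal B_0$ and all $l$. Second, for each $\pi\in L$, some $b\in\mathcal B_0$ satisfies*
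$$\pi\cdot(z-b^l)\le-\eta\|\pi\|\quad\text{whenever }z-b^l\in L.\tag{3}$$

If $L=\{0\}$, apply Definition 3 to $z$ with $w=z$ and $\pi=0$, and take $\eta=1$.

Otherwise, (2) and Lemma 2(a) give $\eta>0$ such that $z+2\eta\pi\in D_{k+1}$ for every unit vector $\pi\in L$. This point lies in $F(D_k,z)$. Applying Definition 3 to it, with $w=z$ and direction $\pi$, gives $b\in\mathcal B$ with
$$z+2\eta\pi-b^l\in H(D_k,z,\pi)\quad\text{for all }l.$$
Hence $z-b^l\in C$ for all $l$, and $\pi\cdot(z-b^l)\le-2\eta$ whenever $z-b^l\in L$. The same $b$ satisfies (3) for all unit vectors of $L$ near $\pi$. Compactness of the unit sphere of $L$ yields $\mathcal B_0$, and (3) extends to all of $L$ by homogeneity.

**(II)** *Let $G$ be the finite set of those vectors $z-b^l$, with $b\in\mathcal B_0$, that are not in $L$. There are $r>0$, numbers $\varepsilon_d\in(0,1]$ and a stable polytope $Y_0$, empty if $G$ is empty, such that*
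$$z+\varepsilon_dd+v\in Y_0\quad\text{for all }d\in G\text{ and all }v\in L\text{ with }\|v\|\le r.\tag{4}$$

Fix $d\in G$. By Lemma 2(c) and (2), there is $\varepsilon_d\in(0,1]$ such that all points $y$ in a neighborhood of $z+\varepsilon_dd$, relative to $z+\varepsilon_dd+L$, satisfy $y\in D_k$ and $\dim L(D_k,y)\ge N+1-k$. By $(*_k)$, each of these points lies in a stable polytope. Finitely many of them have a convex hull that contains a smaller relative neighborhood. Let $Y_0$ be the convex hull of the finitely many stable polytopes obtained in this way as $d$ ranges over $G$. It is stable by Lemma 4.

**(III)** *The point $z$ lies in a stable polytope.*

Let $\rho=\min\{r,\eta\}/2$, and let $R$ bound $\|z-b^l\|$ for all $b\in\mathcal B_0$ and all $l$. Write $\lambda=1-\delta$. Since $\delta^2\ge1-2\lambda$, we can fix $\delta$ so close to 1 that $\kappa\le\varepsilon_d$ for all $d\in G$ and
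$$(\rho')^2:=\delta^{-2}\max\{\lambda^2R^2,\ (1-4\lambda)\rho^2+\lambda^2R^2\}<\rho^2.$$
Choose a finite subset $V$ of the closed ball of radius $\rho$ around $z$ in $z+L$, such that $\mathrm{co}(V)$ contains the concentric closed ball of radius $\rho'$. Put $Y=\mathrm{co}(V\cup Y_0)$, so that $z\in Y$.

Let $y=z+\pi\in V$, and take $b\in\mathcal B_0$ satisfying (3). Fix $l$ and put $d=z-b^l$. The continuation point is
$$y^l=y+\kappa(y-b^l)=z+\frac{\pi+\lambda d}{\delta}.$$

If $d\in L$, then (3) gives
$$\|\pi+\lambda d\|^2\le\|\pi\|^2-2\lambda\eta\|\pi\|+\lambda^2R^2.$$
The right side is convex in $\|\pi\|\in[0,\rho]$, so it is largest at an endpoint. Since $\eta\ge2\rho$, it is at most $\delta^2(\rho')^2$. Thus $y^l\in\mathrm{co}(V)$.

If $d\notin L$, then $d\in G$. Writing $\varepsilon=\varepsilon_d$, we have
$$y^l=\Big(1-\frac\kappa\varepsilon\Big)y+\frac\kappa\varepsilon\big(z+\varepsilon d+(1+\varepsilon)\pi\big).$$
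The last point in parentheses lies in $Y_0$ by (4), because $\|(1+\varepsilon)\pi\|\le2\rho\le r$. Thus $y^l\in Y$.

Each point of $V$ is therefore $\delta$-decomposable on $Y$. Each vertex of $Y_0$ is decomposable on $Y_0\subseteq Y$ for some discount factor. By Lemma 4, $Y$ is stable. This proves $(*_{k+1})$, and with it the proposition and Theorem 1. ∎

### A.3 Proof of Corollary 1

In the lifted problem, every discounted average has the form $(y,1)$. Since $S$ is closed, $(y,1)\in K$ if and only if $y\in S$. The equivalences now follow from Lemma 1 and Theorem 1, applied in $\mathbb R^{N+1}$ with $z=0$.

Under the rationality assumptions, $K$ and $\mathcal B$ are defined by first-order formulas over the real field with rational coefficients. Definition 3 turns such a formula for $D$ into one for $\Phi(D)$. Hence $0\in D_{N+2}$ is a first-order sentence, and the first-order theory of the real field is decidable (Tarski, 1951). ∎

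### A.4 Proof of Theorem 2

Let $e_1,\dots,e_N$ be the unit vectors and $L_k=\{0\}^k\times\mathbb R^{N-k}$. An action of player 1 is a triple $(k,s,v)$ with $k\in\{1,\dots,N\}$, $s\in\{-1,1\}$ and $v\in\{0\}^k\times\{-1,1\}^{N-k}$. We call $k$ its *level*. Player 2 chooses $j\in\{-1,1\}$, and the signal is
$$v+\frac{s+j}{2}\,e_k.$$
Up to order and repetition, each list in either menu is $(u(p,1),u(p,-1))$ for some $p$, and every pure $p$ occurs in both. Moreover,
$$u(p,1)-u(p,-1)=\sum_kp(\text{level }k)\,e_k.\tag{5}$$

We claim that $L_k\cap(-1,1)^N\subseteq D_k\subseteq L_k$ for $k=0,\dots,N$. This holds for $k=0$. Assume it for $k-1$.

Let $z\in D_k$. Apply Definition 3 with $w=0$, for which $C(D_{k-1},0)=L(D_{k-1},0)=L_{k-1}$. For each $\pi$, we obtain $p$ with $u(p,j)\in L_{k-1}$ and $\pi\cdot z\le\pi\cdot u(p,j)$ for both $j$. By (5), such a $p$ uses only levels $k$ and above. Hence $u_k(p,-1)\le0\le u_k(p,1)$. Taking $\pi=e_k$ and then $\pi=-e_k$ gives $z_k=0$, so $z\in L_k$.

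Conversely, let $z\in L_k\cap(-1,1)^N$. Then $C(D_{k-1},z)=L_{k-1}$. By Lemma 2(b), every $w$ with $z\in F(D_{k-1},w)$ also has $C(D_{k-1},w)=L_{k-1}$. Given $\pi$, choose an action $(k,s,v)$ with $s\pi_k\ge0$ and $v_n\pi_n=|\pi_n|$ for all $n>k$. Both of its signals $x$ lie in $L_{k-1}$ and satisfy $\pi\cdot x\ge\sum_{n>k}|\pi_n|\ge\pi\cdot z$. So $z\in D_k$, which proves the claim.

It follows that $D_N=\{0\}$. For $0$ to survive another round we would need $u(p,1)=u(p,-1)=0$ for some $p$, which (5) excludes. ∎

### A.5 Proof of Theorem 3

By Lemma 1, we can work with the menu $\mathcal A_e$, where
$$u(p,0)=(p_1,\ p_2,\ 2p_1+2p_2-1),\quad u(p,1)=(-p_1,1,1),\quad u(p,2)=(1,-p_2,1).$$

**(I)** *For every $n\ge1$, $e(\delta)\ge2^{-n-2}(1-2\delta^n)$.*

Suppose that $\sigma$ guarantees $[-\varepsilon,\infty)^3$. Let $p^t$ be its mixed action after $t-1$ plays of $j=0$, and put $q_t=(1-\delta)\delta^{t-1}p_1^t$. If player 2 switches permanently to $j=1$ in period $t$, the first coordinate of the payoff is at most $\sum_{k<t}q_k-q_t$. Thus $q_t\le\varepsilon+\sum_{k<t}q_k$, and by induction
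$$\sum_{t\le n}q_t\le(2^n-1)\varepsilon.$$
The same bound holds with $p_2^t$ in place of $p_1^t$. If player 2 always plays $0$, the third coordinate is therefore at most $4(2^n-1)\varepsilon+2\delta^n-1$. It is also at least $-\varepsilon$, which gives (I).

**(II)** *If $\delta^n\ge1/2$, then $e(\delta)\le2^{-n}$.*

Player 1 keeps two reserves $s_1$ and $s_2$. Both start at $2^{-n}$, and they are updated by $s_i\mapsto(s_i+u_i(p,j))/\delta$. In each period he picks $i\in\{1,2\}$ with the larger reserve. He plays $i$ with probability $\mu=\min\{1,s_i\}$ and plays $0$ otherwise.

The reserves remain nonnegative, so the first two coordinates of the payoff are at least $-(1-\delta)2^{-n}$. After $j=0$, the next value of $\mu$ is at least $\min\{1,2\mu\}$. After $j\ne0$, one reserve is at least 1, so the next value of $\mu$ is 1. Hence $\mu=1$ from period $n+1$ on, and the third coordinate of the stage payoff is then 1 whatever player 2 does. Its discounted average is at least $-(1-\delta^n)+\delta^n\ge0$. This gives (II).

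Taking $n$ large in (I) shows that $e(\delta)>0$. Taking $n=\lceil(1+\theta)\ln2/(1-\delta)\rceil$, for any $\theta>0$, gives $\delta^n\le2^{-1-\theta}$. Hence
$$\liminf_{\delta\to1}(1-\delta)\ln e(\delta)\ge-(1+\theta)(\ln2)^2.$$
Taking $n=\lfloor\ln2/\ln(1/\delta)\rfloor$ in (II) bounds the limit superior by $-(\ln2)^2$. ∎

## B Exact equilibrium payoffs and finite automata

Theorem 4 of Carmona and Sabourian (2021) approximates individually rational payoffs by equilibria in finite automata, under perfect monitoring and full dimension. Here we use Proposition 1 to find the payoffs that are attained exactly, under any public monitoring.

**The stage game:** There are $N$ players with finite action sets $A_i$ and expected payoffs $u_i$. An action profile $c$ produces a public signal $l\in\{1,\dots,M\}$ with probability $m_l(c)$. Both $u_i$ and $m_l$ extend to mixed profiles $\alpha\in\prod_i\Delta(A_i)$. Perfect monitoring is a special case.

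**The repeated game:** The players have a common discount factor $\delta$. Let $E(\delta)$ be the set of perfect public equilibrium payoffs, with mixed actions allowed. Let $\bar E(\delta)\supseteq E(\delta)$ be the corresponding set when a public randomization device is available.

Let $\mathcal B$ be the set of $b\in(\mathbb R^N)^M$ for which there is a mixed profile $\alpha$ such that, for all $i$ and $c_i\in A_i$,
$$\sum_lm_l(c_i,\alpha_{-i})\,b_i^l\ \ge\ u_i(c_i,\alpha_{-i}),\quad\text{with equality if }\alpha_i(c_i)>0.\tag{6}$$
This set is nonempty because the stage game has a Nash equilibrium. Define $D_k$ from this $\mathcal B$ by Definition 3.

**Theorem 4** *For every such game and every $z\in\mathbb R^N$, the following are equivalent:*

1. *$z\in\bar E(\delta)$ for some $\delta\in(0,1)$.*
2. *$z\in E(\delta)$ for all $\delta$ sufficiently close to 1.*
3. *$z\in D_{N+1}$.*
4. *There is $n$ such that, for all $\delta$ sufficiently close to 1, $z$ is the payoff of a perfect public equilibrium played by an automaton with $n$ states, whose initial state and transitions may use public randomization.*

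*In particular, $\bigcup_\delta E(\delta)$ is convex and semialgebraic. A description of it can be computed when the game has rational data.*

### B.1 Proof of Theorem 4

Substitute $b^l=(y-\delta y^l)/(1-\delta)$ in (6). The inequality becomes
$$y_i\ge(1-\delta)u_i(c_i,\alpha_{-i})+\delta\sum_lm_l(c_i,\alpha_{-i})\,y_i^l,$$
with equality on the support of $\alpha_i$. Thus Definition 2 gives the usual notion of decomposability with continuation payoffs $y^l$.

We use two standard facts. First, if a bounded set has all its points $\delta$-decomposable on itself, then it is contained in $E(\delta)$ (Abreu, Pearce, and Stacchetti, 1990; Fudenberg, Levine, and Maskin, 1994). Second, each point of $\bar E(\delta)$ is a convex combination of points of $\bar E(\delta)$ that are $\delta$-decomposable on $\bar E(\delta)$. This follows by conditioning on the first public draw, since the mean of a bounded random vector lies in the convex hull of its values.

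**(I)** *Condition 1 implies condition 3.*

Put $W=\bar E(\delta)$. It suffices to show that $W\subseteq D$, with $D$ convex, implies $W\subseteq\Phi(D)$. Fix $z\in W$, a point $w$ with $z\in F(D,w)$, and $\pi$. Write $C,L,F,H$ for the corresponding sets.

Let $s=\sup\{\pi\cdot y:y\in W\cap F\}$, which is finite. There is $y\in W\cap F$ with
$$s-\pi\cdot y\le\kappa\,\pi\cdot(y-z).\tag{7}$$
Indeed, take $y=z$ if $s=\pi\cdot z$, and otherwise take $\pi\cdot y$ close to $s$. By the second fact and Lemma 2(b), $y$ is a convex combination of points of $W\cap F$ that are $\delta$-decomposable on $W$. One of them gives $\pi$ a value at least $\pi\cdot y$, and so also satisfies (7). We may thus assume that there is $b\in\mathcal B$ with $y^l=y+\kappa(y-b^l)\in W$ for all $l$.

By Lemma 2(a) and (b),
$$z-b^l=(z-y)+\frac{y^l-y}{\kappa}\in C.$$
If this vector lies in $L$, then $y^l\in W\cap F$, and (7) gives
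$$\pi\cdot(z-b^l)\le\pi\cdot(z-y)+\frac{s-\pi\cdot y}{\kappa}\le0.$$
Hence $z-b^l\in H$ for all $l$, and $z\in\Phi(D)$.

**(II)** *Condition 3 implies conditions 2 and 4.*

By Proposition 1, $z$ lies in a stable polytope $Y$. The first fact then gives condition 2.

For condition 4, take the vertices of $Y$ as states, and draw the initial state by a public lottery with mean $z$. At a vertex $y$, the players use the mixed profile from a $\delta$-decomposition of $y$ on $Y$. After signal $l$, the next vertex is drawn by a public lottery with mean $y^l$. The recursive equations for the state payoffs have a unique solution, so the payoff from state $y$ is $y$. By (6), no one-shot deviation is profitable.

Each of conditions 2 and 4 implies condition 1. The final assertions follow from Lemma 3 and from Tarski's (1951) effective quantifier elimination, applied to the first-order definition of $D_{N+1}$. ∎

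## C Punishments in discounted repeated games with incomplete information

Player 2 now has a private type $\tau\in\{1,\dots,N\}$ and payoff $u_\tau(i,j)$. Actions are observed, and player 1 is the punisher. For $\mu\in\Delta(\{1,\dots,N\})$, let
$$\mathrm{val}(\mu)=\min_{p\in P}\max_{j\in A_2}\mu\cdot u(p,j).$$
Take the menu $\mathcal A_e$ and $K=-\mathbb R^N_+$. By Lemma 1, $z\in W_\delta$ if and only if player 1 has a strategy that holds every type $\tau$ to at most $z_\tau$. The first round of the test gives the weakly individually rational vectors,
$$D_1=\{z:\mu\cdot z\ge\mathrm{val}(\mu)\text{ for all }\mu\}.$$

Theorem 5 of Carmona and Sabourian (2021) supplies the punishments used by Hörner and Lovo (2009) when these inequalities are strict. Such vectors are interior to $D_1$, so that theorem corresponds to statement $(*_1)$ in the proof of Proposition 1. The later rounds settle the boundary.

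They also settle when the limit value is reached at a discount factor below 1. Let $V_\delta(\mu)$ be the value of the zero-sum game with prior $\mu$, in which player 2 maximizes. As $\delta\to1$, it converges to $\mathrm{cav\,val}(\mu)$, where $\mathrm{cav\,val}$ is the least concave majorant of $\mathrm{val}$ (Aumann and Maschler, 1995; Mertens, Sorin, and Zamir, 2015).

**Theorem 5** *Player 1 can hold every type $\tau$ to at most $z_\tau$, for all $\delta$ close to 1, if and only if $z\in D_{N+1}$. Moreover, for each prior $\mu$, the following are equivalent:*

1. *$V_\delta(\mu)=\mathrm{cav\,val}(\mu)$ for some $\delta\in(0,1)$.*
2. *This equality holds for all $\delta$ sufficiently close to 1.*
3. *$\mu\cdot z=\mathrm{cav\,val}(\mu)$ for some $z\in D_{N+1}$.*

*The set of priors with these properties is semialgebraic.*

**Proof.** The first assertion is Theorem 1. Each strategy of player 1 yields a point of $W_\delta$, namely the vector of best-reply payoffs of the types. Since he has an optimal strategy in the discounted game,
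$$V_\delta(\mu)=\min\{\mu\cdot z:z\in W_\delta\}.$$
Each $z\in D_1$ defines a linear majorant of $\mathrm{val}$, so $\mu\cdot z\ge\mathrm{cav\,val}(\mu)$ on $D_1\supseteq W_\delta$. Thus $V_\delta(\mu)=\mathrm{cav\,val}(\mu)$ if and only if some $z\in W_\delta$ attains this bound. The equivalences now follow from Theorem 1. Finally, $\mathrm{val}$ is semialgebraic, and so is $\mathrm{cav\,val}$ by Carathéodory's theorem. Condition 3 therefore defines a semialgebraic set. ∎
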